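# A Short Proof that Borda Count is Optimal for Top-$K$ Recovery from Choice Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In top-$K$ recovery from choice data, users pick single items from small menus, and the statistician must identify the $K$ best of $n$ items. Nguyen (2022) proved that counting wins solves this problem with optimal sample complexity, up to a constant factor. We give a short, self-contained proof of both the upper and the lower bound, at the original sample sizes. Both follow from one inequality for products over the data, combined with Markov's inequality in one direction and Cauchy–Schwarz in the other. The main simplification is to compare each hard instance with a reference model that differs from it in a single weight. This reduces each menu to a coin toss. The proof also improves both error probabilities.

## 1 Introduction

Purchases, clicks and ballots all record which one of several alternatives a person preferred. The most direct way to find the best items from such data is to count how often each was chosen. Nguyen (2022) calls this rule the *choice-based Borda count*. The main result of that paper is that, under uniform sampling of menus, the rule has optimal sample complexity for a broad class of random utility models. The result consists of an upper bound (Theorem 4.4 there) and a matching lower bound (Theorem 5.1 there).

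**Our motivation:** The original upper bound splits the menus into three classes, computes a variance for each and applies Bernstein's inequality. A further lemma locates the hardest pair of items. The original lower bound applies Fano's inequality to models that differ in two weights. It splits the menus into four classes, regroups the Kullback–Leibler terms until the normalizing constants cancel, and then estimates a ratio of two sums over menus. We show that all of these steps can be avoided.

**Our contributions:**

- In Section 4 we obtain the upper bound from one generating function, whose argument is the same for every pair of items. At the original sample size, the failure probability improves from $O(K/n^2)$ to $K/n^3$.
- In Section 5 we obtain the lower bound from one identity between two probabilities. At the original sample size, the failure probability improves from $1/12$ to $1-\sqrt2\,n^{-1/4}$. The argument covers every $K$, whereas the Fano step of the original proof uses $K\le n/2$.

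Complete proofs are in Appendix A, and they use none of the works cited below. We do not revisit Nguyen's other results, which concern approximate recovery, the menu size and other estimators.

### 1.1 Related works

The problem, the two sample size thresholds and the hard instances for $K\le n/2$ are due to Nguyen (2022). We know of no other proof of these two theorems. They extend the pairwise results of Shah and Wainwright (2018), who also use the inequalities of Bernstein and Fano, and whose hard instances build on Chen and Suh (2015).

Chen, Zhou, Tian and Shen (2022) study general scoring rules for $m$-wise rankings, including the counting of wins. Their separation condition does not adapt to the size of the scores, and their converse applies Fano's inequality to a nonparametric class. Fan, Lou, Wang and Yu (2022) analyze maximum likelihood for choice data under the logit model.

Our general tools are classical. The upper bound is the method of Chernoff (1952), with the usual comparison to a Poisson generating function. Replacing Fano's inequality by a second moment under a reference measure is also standard (Tsybakov, 2009, Theorem 2.6). The testing inequality that we rederive is inequality (15) of Guntuboyina (2011) with $l=2$. Venkataramanan and Johnson (2018) use bounds of this kind to show that error probabilities tend to one. What we add is the choice of reference model for this problem and the short calculation that ties its second moment to the Borda scores.

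## 2 Notations and problem formulation

Fix integers $2\le m\le n$ and $1\le K<n$. A *menu* is an $m$-element subset of $[n]=\{1,\dots,n\}$. A *choice model* $\rho$ assigns to each menu $S$ a probability distribution $\rho(\cdot|S)$ on $S$. We set $\rho(i|S)=0$ for $i\notin S$. Logarithms are natural.

In a *random utility model with i.i.d. noise* (IID-RUM), item $i$ has a partworth $U_i$. The user picks the item of $S$ that maximizes $U_i+\epsilon_i$, where the $\epsilon_i$ are independent with a common law $D$. Gumbel noise gives the *multinomial logit* (MNL) model,
$$\rho(i|S)=\frac{w_i}{\sum_{k\in S}w_k}\quad(i\in S),\qquad w_i=e^{U_i}.$$
The goal is to recover the set $\mathcal S_K^*$ of the $K$ items with the largest partworths.

## 3 The choice-based Borda count algorithm

The data form a list $\mathcal B$ of pairs $(S,y)$, where $y$ is the item chosen from $S$.

> **Algorithm 1.** For each item $i$, let $W_i$ be the number of pairs $(S,y)$ in $\mathcal B$ with $y=i$. Output $K$ items with the largest counts, resolving ties in any way.

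## 4 Sample complexity bound

### 4.1 The sampling model

There are $R$ rounds. In each round, each menu is offered with probability $p\in(0,1]$, and an offered menu $S$ produces a choice with law $\rho(\cdot|S)$. These $R\binom nm$ trials are independent. The expected sample size is $pR\binom nm$, and the expected number of times a given item is shown is
$$N=pR\binom{n-1}{m-1}=\frac mn\,pR\binom nm .$$
Both of our bounds come from the following inequality.

**Lemma 4.1.** *Let $f(S,y)\ge0$ and $\mu_S=\sum_{y\in S}\rho(y|S)f(S,y)$. Then*
$$\mathbb E\prod_{(S,y)\in\mathcal B}f(S,y)\le\exp\Big(pR\sum_S(\mu_S-1)\Big).$$

### 4.2 The generalized Borda score

The *score* of item $i$ is its average chance of winning a menu that contains it:
$$\tau_i=\binom{n-1}{m-1}^{-1}\sum_{S}\rho(i|S).$$
Write $\tau_{(1)}\ge\dots\ge\tau_{(n)}$ for the sorted scores, and let $\Delta=\tau_{(K)}-\tau_{(K+1)}$.

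Following Nguyen, we call an IID-RUM *Borda consistent* if, for every menu size, $\tau_i>\tau_j$ holds exactly when $U_i>U_j$. For such a model with distinct partworths, $\Delta>0$ and $\mathcal S_K^*$ consists of the $K$ items of highest score.

Borda consistency is a hypothesis of the original upper bound, so the next lemma serves only to show how widely the bound applies. It covers the cases treated explicitly by Nguyen: densities of full support, and exponential noise.

**Lemma 4.2.** *If $D$ has no atoms and its support is unbounded above, then the IID-RUM is Borda consistent.*

### 4.3 Exact top-$K$ recovery

**Theorem 4.3.** *For any choice model with $\Delta>0$, Algorithm 1 returns the $K$ items of highest score except with probability at most*
$$K(n-K)\exp\left(-\frac{N\Delta^2}{2(\tau_{(K)}+\tau_{(K+1)})}\right).\tag{1}$$
*In particular, for a Borda consistent IID-RUM with distinct partworths, if*
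$$pR\binom nm\ge\frac{8n\log n}{m\Delta^2}\,\big(\Delta+2\tau_{(K+1)}\big),\tag{2}$$
*then it returns $\mathcal S_K^*$ with probability at least $1-K/n^3$.*

The proof applies Lemma 4.1 to $t^{W_j-W_i}$. The resulting exponent is linear in the choice probabilities. It therefore does not matter which menus contain both $i$ and $j$, and the worst pair can be read off directly.

## 5 Information-theoretic lower bound

Fix $0<\delta\le1$. For $T\subseteq[n]$, let $\rho_T$ be the MNL model with weight $1+\delta$ on the *heavy* items in $T$ and weight $1$ on the remaining, *light* items. Let $\mathbb P_T$ be the law of the data under $\rho_T$.

Define a reference set $B$, an index set $A$, and sets $T_a$ for $a\in A$ as follows.

| | $B$ | $A$ | $T_a$ |
|---|---|---|---|
| $K\le n/2$ | $[K-1]$ | $[n]\setminus B$ | $B\cup\{a\}$ |
| $K>n/2$ | $[K+1]$ | $B$ | $B\setminus\{a\}$ |

In both cases $|A|>n/2$, and the $T_a$ are distinct sets of size $K$. The models $\rho_{T_a}$ are relabelings of one another, so they share the values $\tau_{(K)}$, $\tau_{(K+1)}$ and $\Delta$.

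**Theorem 5.1.** *For every $0<\delta\le1$ and every estimator $\hat{\mathcal S}$, possibly randomized,*
$$\frac1{|A|}\sum_{a\in A}\mathbb P_{T_a}(\hat{\mathcal S}=T_a)\le\sqrt{\frac2n}\,\exp\left(\frac{2N\Delta^2}{\tau_{(K)}}\right).\tag{3}$$
*In particular, if*
$$pR\binom nm\le\frac{n\log n}{8m\Delta^2}\,\big(\Delta+\tau_{(K+1)}\big),\tag{4}$$
*then every estimator fails with probability at least $1-\sqrt2\,n^{-1/4}$ on average over these MNL models, and hence on one of them. For $n\ge20$ this exceeds $0.33>1/12$.*

The thresholds (2) and (4) differ by a factor of at most $128$, which gives the optimality of Algorithm 1.

The proof compares each $\rho_{T_a}$ with $\rho_B$. This reference model has the wrong number of heavy items, so it is not one of the hypotheses. Its advantage is that it differs from $\rho_{T_a}$ only in the weight of $a$. On any menu, the only evidence that separates the two models is whether $a$ was chosen.

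## 6 Conclusion

The optimality of the choice-based Borda count follows from two uses of Lemma 4.1. Applied to $t^{W_j-W_i}$, it shows that counting succeeds. Applied to a squared likelihood ratio, it shows that no method can do with more than a constant factor fewer samples. The second use relies on a property of the MNL model: changing one weight preserves the relative odds of all other items. It would be interesting to have an equally short lower bound for other noise distributions.

## A Proofs

The two theorems are proved in Sections A.1–A.3. Section A.4 is independent of them.

### A.1 The product inequality

**Proof of Lemma 4.1.** A trial of menu $S$ contributes the factor $f(S,y)$ if the menu is offered, and the factor $1$ otherwise. This factor is nonnegative, with mean $1+p(\mu_S-1)\le e^{p(\mu_S-1)}$. Multiply over the independent trials. $\square$

### A.2 Sample complexity for exact top-$K$ recovery

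**Proof of Theorem 4.3.** Let $i$ be one of the $K$ items of highest score, and let $j$ be one of the other $n-K$ items. Put
$$t=\frac{2\tau_{(K)}}{\tau_{(K)}+\tau_{(K+1)}}>1 .$$
Let $f(S,y)$ equal $t$ if $y=j$, equal $1/t$ if $y=i$, and equal $1$ otherwise. Then $\mu_S-1=(t-1)\big(\rho(j|S)-\rho(i|S)/t\big)$ for every menu. Markov's inequality and Lemma 4.1 give
$$\mathbb P(W_j\ge W_i)\le\mathbb E\,t^{W_j-W_i}\le\exp\big(N(t-1)(\tau_j-\tau_i/t)\big).$$
Here
$$t-1=\frac{\Delta}{\tau_{(K)}+\tau_{(K+1)}},\qquad \tau_j-\frac{\tau_i}t\le\tau_{(K+1)}-\frac{\tau_{(K)}}t=-\frac\Delta2 .$$
The algorithm can fail only if $W_j\ge W_i$ for one of the $K(n-K)$ such pairs, which proves (1).

Condition (2) says that $N\Delta^2\ge8(\tau_{(K)}+\tau_{(K+1)})\log n$. It makes (1) at most $K(n-K)n^{-4}\le K/n^3$. $\square$

### A.3 Lower bound on the sample complexity of top-$K$ recovery

**Proof of Theorem 5.1.** Fix $a\in A$. The sets $B$ and $T_a$ are $B\cup\{a\}$ and $B\setminus\{a\}$ in some order.

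*Step 1: one menu.* Let $S\ni a$, and let $s\ge1$ be the total weight of $S\setminus\{a\}$, which is the same in both models. According as $a$ is heavy or light, it is chosen with probability
$$h=\frac{1+\delta}{1+\delta+s}\qquad\text{or}\qquad \ell=\frac1{1+s}.$$
Substitution gives
$$h-\ell=\delta\,\ell(1-h)=\frac{\delta}{1+\delta}\,h(1-\ell)\ \ge\ \frac{\delta h}{4},\tag{5}$$
where the inequality uses $\delta\le1$ and $\ell\le1/2$.

Let $q=\rho_B(a|S)$ and $q'=\rho_{T_a}(a|S)$, so that $\{q,q'\}=\{h,\ell\}$. By (5), $q(1-q)\ge\ell(1-h)=(h-\ell)/\delta$. Given that $a$ is not chosen, the choice has the same law in both models. Hence
$$\sum_{y\in S}\frac{\rho_{T_a}(y|S)^2}{\rho_B(y|S)}=\frac{q'^2}{q}+\frac{(1-q')^2}{1-q}=1+\frac{(h-\ell)^2}{q(1-q)}\le1+\delta(h-\ell).\tag{6}$$
For a menu that does not contain $a$, the left side equals $1$.

*Step 2: averaging over menus.* Let $\bar h$ and $\bar\ell$ be the averages of $h$ and $\ell$ over the menus containing $a$. Let $\tau_+$ and $\tau_-$ be the scores of a heavy and a light item when exactly $K$ items are heavy.

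The number $\bar h$ is the score of a heavy item when $K$ or $K+1$ items are heavy. The number $\bar\ell$ is the score of a light item when $K-1$ or $K$ items are heavy. Making a competitor heavier cannot raise an item's score, so $\bar h\le\tau_+$ and $\bar\ell\ge\tau_-$. Together with (5), this gives
$$\tau_-\le\bar\ell\le(1-\delta/4)\,\bar h\le(1-\delta/4)\,\tau_+ .$$
Thus $\tau_+=\tau_{(K)}$ and $\tau_-=\tau_{(K+1)}$, and
$$\bar h-\bar\ell\le\Delta,\qquad\delta\le4\Delta/\tau_{(K)}.\tag{7}$$

*Step 3: Cauchy–Schwarz.* Menus are offered with the same probabilities under both models, so the likelihood ratio of $\mathbb P_{T_a}$ to $\mathbb P_B$ is
$$L_a=\prod_{(S,y)\in\mathcal B}\frac{\rho_{T_a}(y|S)}{\rho_B(y|S)} .$$
Apply Lemma 4.1 under $\rho_B$ with $f=(\rho_{T_a}/\rho_B)^2$. By (6) and (7),
$$\mathbb E_BL_a^2\le\exp\big(N\delta(\bar h-\bar\ell)\big)\le\exp\big(4N\Delta^2/\tau_{(K)}\big)=:M .$$

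Let $E_a$ be the event $\hat{\mathcal S}=T_a$. For a randomized estimator, include its independent random seed in the data, which does not change $L_a$. By Cauchy–Schwarz and the disjointness of the $E_a$,
$$\sum_{a\in A}\mathbb P_{T_a}(E_a)^2=\sum_{a\in A}\big(\mathbb E_B[L_a\mathbf 1_{E_a}]\big)^2\le M\sum_{a\in A}\mathbb P_B(E_a)\le M .$$
The average of the numbers $\mathbb P_{T_a}(E_a)$ is therefore at most $\sqrt{M/|A|}\le\sqrt{2M/n}$, which is (3).

Condition (4) says that $N\Delta^2\le\frac18\tau_{(K)}\log n$. It gives $M\le\sqrt n$, so the average is at most $\sqrt2\,n^{-1/4}$. $\square$

**Remark (distinct partworths).** Like the original hard instances, ours have ties within the top set and within its complement. These ties can be removed. Fix $n\ge20$, $m$, $K$ and $\delta$. Perturb the weight vector so that its entries are distinct, and use a relabeling of this one vector with top set $T_a$ for each $a$.

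As the perturbation tends to zero, the threshold in (4) converges to its unperturbed value. Below the perturbed threshold, the right side of (3) is thus at most $\sqrt2\,n^{-1/4}+o(1)$. Coupling the trials one at a time shows that the law of the data changes in total variation by at most $pR\binom nm$ times the largest such change on one menu. This is $o(1)$, uniformly over all $p,R$ below the threshold. For a small enough perturbation, the failure probability therefore stays above $1/12$.

### A.4 Borda consistency of IID-RUMs

We exchange the noise of two items, a standard device in such models (see, for example, Evans, Rivest and Stark, 2014).

**Proof of Lemma 4.2.** Equal partworths give equal scores by symmetry, so it suffices to show that $U_i>U_j$ implies $\tau_i>\tau_j$. Let $\sigma$ be the transposition of $i$ and $j$. Put $\epsilon'_k=\epsilon_{\sigma(k)}$, so that $\epsilon'$ and $\epsilon$ have the same law.

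If $j$ wins $S$ under $\epsilon$, then for every $k\in S\setminus\{j\}$,
$$U_i+\epsilon'_i>U_j+\epsilon_j>U_k+\epsilon_k\ge U_{\sigma(k)}+\epsilon'_{\sigma(k)} .$$
Thus $i$ wins $\sigma(S)$ under $\epsilon'$, and $\rho(i|\sigma(S))\ge\rho(j|S)$.

This inequality is strict when $S$ contains both $i$ and $j$. To see this, choose $c$ with $D((-\infty,c])>0$. Then choose an interval $I$ with $D(I)>0$ that has length less than $U_i-U_j$ and lies strictly above $c+\max_kU_k-\min_kU_k$. With positive probability, $\epsilon_i,\epsilon_j\in I$ and all other noise terms are at most $c$. On this event, $i$ wins $S=\sigma(S)$ under $\epsilon'$, although $j$ does not win $S$ under $\epsilon$.

Summing over the menus $S\ni j$ gives $\tau_i>\tau_j$. $\square$
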